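# Conditional simulation at a single observation: almost-everywhere convergence to conditional Brenier maps, and its failure for Knothe–Rosenblatt maps

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional Brenier map can be approximated by the optimal transport map $T_t$ for a quadratic cost that gives a small weight $t$ to the variables being simulated. This approximation is known to converge in $L^2$, which averages over observations, whereas a user conditions on one observation. We ask whether it converges there. We prove that $T_t$ converges to the conditional Brenier map almost everywhere, in every dimension. The only assumptions are finite second moments and densities for the reference and the observation. For compactly supported measures, we deduce strong pointwise consistency of the entropic and nearest-neighbor estimators without smoothness assumptions. The result is special to two blocks of variables. In every dimension $d\ge3$, we construct a nearly constant density for which the weighted optimal maps that converge in $L^2$ to the Knothe–Rosenblatt rearrangement diverge at almost every point.

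## 1 Introduction

Let $\mu$ be the joint law of an observation in $\mathbb R^{d_1}$ and a parameter in $\mathbb R^{d_2}$, and let $d=d_1+d_2$. In simulation-based Bayesian inference, one learns a map from samples of $\mu$ and then uses it to draw from the posterior $\mu_{2|1}(\cdot|u)$ at the value $u$ that was observed. This paper concerns the accuracy of such a map at a fixed $u$.

**Conditional Brenier maps.** Given a reference measure $\rho$, the conditional Brenier map is
$$T_{\rm CB}(x)=\big(T^1_{\rm CB}(x_1),\,T^2_{\rm CB}(x_1,x_2)\big).$$
Here $T^1_{\rm CB}$ is the Brenier map between the first marginals, and $T^2_{\rm CB}(u,\cdot)$ is the Brenier map from $\rho_{2|1}(\cdot|u)$ to $\mu_{2|1}(\cdot|T^1_{\rm CB}(u))$. For $\rho=\mu_1\otimes\rho_2$, the second component sends $\rho_2$ to the posterior at $u$. Baptista, Pooladian, Brennan, Marzouk and Niles-Weed (2024) estimate $T_{\rm CB}$ through the optimal map $T_t$ from $\rho$ to $\mu$ for the cost
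$$c_t(x,y)=\tfrac12|x_1-y_1|^2+\tfrac t2|x_2-y_2|^2 .$$

**Convergence in mean.** Their method rests on the block version of the following result. Write $\widetilde T_t$ for the optimal map when the $i$-th scalar coordinate of the quadratic cost has weight $t^{i-1}$. Write $T_{\rm KR}$ for the Knothe–Rosenblatt map, which matches successive one-dimensional conditionals monotonically.

**Theorem 1.1** (Carlier, Galichon and Santambrogio, 2010). *If $\rho$ and $\mu$ have densities and finite second moments, then $\widetilde T_t\to T_{\rm KR}$ in $L^2(\rho)$ as $t\to0$.*

The same argument gives $T_t\to T_{\rm CB}$ in $L^2(\rho)$. Both statements yield almost-everywhere convergence along some subsequence, which depends on the unknown target. Both allow the output at every fixed input to oscillate forever. We therefore ask:

> *If the observation and the reference draw are held fixed, does the simulated value converge as $t\to0$?*

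For a fixed quadratic cost, monotonicity upgrades convergence in measure to convergence almost everywhere. Here the cost degenerates. Monotonicity controls $T_t^2(u,\cdot)$ only through points whose first block is within about $\sqrt t$ of $u$. This slab has vanishing mass, so convergence in $L^2$ says nothing about it.

### Main contributions

The answer is different for the two limits.

1. For conditional Brenier maps, $T_t(x)\to T_{\rm CB}(x)$ for almost every $x$, as $t\to0$ through all real values (Theorem 3.1). No continuity, density bounds or convexity of supports are needed. In particular, the simulated posterior converges at almost every observation.
2. For compactly supported measures and explicit tuning, the entropic and nearest-neighbor estimators of Baptista et al. (2024) converge almost surely at almost every point (Theorem 4.1).
3. For Knothe–Rosenblatt maps, almost-everywhere convergence holds for all densities with finite second moments if and only if $d\le2$. For $d\ge3$, the maps $\widetilde T_t$ can diverge almost everywhere (Theorem 5.1).

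### Notation

We identify absolutely continuous measures with Borel versions of their densities. The symbol $|\cdot|$ denotes the Euclidean norm or Lebesgue measure, and $e_1,\dots,e_d$ is the standard basis. We set
$$\langle x,y\rangle_t=t^{-1}x_1\cdot y_1+x_2\cdot y_2,\qquad \|x\|_t^2=\langle x,x\rangle_t,\qquad \tau_k=4^{-k},$$
so that $c_t(x,y)=\frac t2\|x-y\|_t^2$. A set $\Gamma\subset\mathbb R^d\times\mathbb R^d$ is *$t$-monotone* if $\langle x-x',y-y'\rangle_t\ge0$ for all $(x,y),(x',y')\in\Gamma$.

## 2 Background

We work under the following assumption.

**(A)** The measures $\rho$ and $\mu$ have finite second moments, $\rho$ has a density on $\mathbb R^d$, and $\mu_1$ has a density on $\mathbb R^{d_1}$.

The posteriors may be discrete or singular, and need only depend measurably on the observation. Some condition on $\mu_1$ is necessary: Carlier et al. (2010) show that atoms can destroy even the convergence in $L^2$.

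### 2.1 Optimal transport for the rescaled cost

By Brenier (1991) and McCann (1995), there is exactly one coupling $\pi_t$ of $\rho$ and $\mu$ whose support is cyclically monotone for $\langle\cdot,\cdot\rangle_t$, and it is the optimal plan for $c_t$. There are also lower semicontinuous convex functions $\varphi_t\in L^1(\rho)$ and $\psi_t\in L^1(\mu)$, conjugate for this inner product, such that the *gap function*
$$G_t(x,y)=\varphi_t(x)+\psi_t(y)-\langle x,y\rangle_t\ge0$$
vanishes $\pi_t$-almost everywhere. Its zero set is $t$-monotone.

Since $t$ takes uncountably many values, we must specify versions of the maps. Let $U$ be the interior of the convex hull of the support of $\rho$. Then $\rho(U)=1$, and every $\varphi_t$ is finite on $U$. For $x\in U$, we let $T_t(x)$ be any point with $G_t(x,T_t(x))=0$. Such a point exists, and it is unique wherever $\varphi_t$ is differentiable.

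### 2.2 The limiting map

Fix a Borel version of $T_{\rm CB}$ (see Baptista, Bloem-Reddy and Hosseini, 2026, Theorem 3). Write $T^1_{\rm CB}=\nabla\alpha$ with $\alpha$ convex, and set
$$D(x_1,y_1)=\alpha(x_1)+\alpha^*(y_1)-x_1\cdot y_1\ge0 .$$
When $\rho_1=\mu_1$, one can take $D=\frac12|x_1-y_1|^2$.

Because $\rho_1$ and $\mu_1$ have densities, McCann (1997, Theorems 4.4 and A.1) gives the following. For $\rho_1$-a.e. $u$, with $v=\nabla\alpha(u)$, there is a matrix $H\succ0$ such that
$$\begin{aligned}\alpha(u+h)&=\alpha(u)+v\cdot h+\tfrac12h\cdot Hh+o(|h|^2),\\ \alpha^*(v+h)&=\alpha^*(v)+u\cdot h+\tfrac12h\cdot H^{-1}h+o(|h|^2).\end{aligned}\tag{1}$$
At such a point, we freeze the conditional Brenier map by setting
$$S_u=T^2_{\rm CB}(u,\cdot),\qquad L_u(x)=\big(v+H(x_1-u),\,S_u(x_2)\big).$$

## 3 Convergence at almost every observation

Our main result follows. The proofs for this section are in Appendix A.

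**Theorem 3.1.** *Assume (A). For $\rho$-a.e. $x$, as $t\to0$,*
$$|T_t^1(x)-T^1_{\rm CB}(x_1)|=o(\sqrt t),\qquad T_t^2(x)\to T^2_{\rm CB}(x).$$
*The exceptional set does not depend on the versions chosen in Section 2.1. Consequently, for $\rho_1$-a.e. $u$,*
$$T_t^2(u,\cdot)_\sharp\,\rho_{2|1}(\cdot|u)\longrightarrow\mu_{2|1}\big(\cdot\,|\,T^1_{\rm CB}(u)\big)\quad\text{weakly}.$$

The second component has no rate of convergence under (A); see Remark 5.2. We instead use a quantity that is summable over scales to control $T_t$ on the slab around the observation.

Given $u$ and $t_n\to0$, write $F_n\approx F_n'$ *at* $(u,t_n)$ if, for all $R,r>0$,
$$t_n^{-d_1/2}\,\rho\big\{x:\ |x_1-u|\le R\sqrt{t_n},\ \ \|F_n(x)-F_n'(x)\|_{t_n}>r\big\}\to0 .$$
This relation is unchanged if each $t_n$ is multiplied by a factor in $[1/4,4]$. We show that $T_{t_n}\approx L_u$, first for the geometric sequence $\tau_k$ and then for every sequence. Monotonicity then gives convergence at the point.

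### 3.1 A summable energy

Let $a(t)=\int D(x_1,T_t^1(x))\,d\rho(x)$ be the excess cost that $T_t$ pays in the first block.

**Proposition 3.2.** *Under (A), for $0<s<t$,*
$$\int G_s(x,T_t(x))\,d\rho(x)\le\Big(\frac1s-\frac1t\Big)\big(a(t)-a(s)\big).\tag{2}$$
*Moreover,*
$$\sum_{k\ge1}\frac{a(\tau_k)}{\tau_k}\le\frac23\int|T^2_{\rm CB}(x)-x_2|^2\,d\rho(x)<\infty .\tag{3}$$

### 3.2 Convergence along geometric scales

By (3), the energy in the slab around a typical observation vanishes along $\tau_k$, even after division by the mass of the slab. This identifies the limit on the slab.

**Proposition 3.3.** *Under (A), $T_{\tau_k}\approx L_u$ at $(u,\tau_k)$ for $\rho_1$-a.e. $u$.*

### 3.3 Oscillation between scales

We measure oscillation with a truncated local distance. For an integer $K\ge1$, let
$$\rho^K(x)=\min\{\rho(x),K\}\,\mathbf 1\{x_2\in[-K,K]^{d_2}\}.$$
Let $Q\subset\mathbb R^{d_1}$ be an axis-parallel cube of side $\ell$. Put $\ell_j=\ell$ for $j\le d_1$ and $\ell_j=1$ otherwise. Define the pseudometric
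$$\mathsf d_{Q,K}(F,F')=\max_{j\le d}\,\sup_{c\in\mathbb R}\frac1{|Q|}\int_{Q\times\mathbb R^{d_2}}\Big|\arctan\frac{e_j\cdot F-c}{\ell_j}-\arctan\frac{e_j\cdot F'-c}{\ell_j}\Big|\,\rho^K\,dx .$$

**Lemma 3.4.** *Let $C_K=8\pi K(2K)^{d_2}$. If $t\le\ell^2$, every measurable map $F$ satisfies*
$$|Q|\,\mathsf d_{Q,K}(F,T_t)^2\le C_K\int_{Q\times\mathbb R^{d_2}}G_t(x,F(x))\,d\rho(x).$$

The right side of (2) is a product of two increments, so its square root can be summed over an arbitrarily fine partition. This controls all $t$ between two scales at once. Let $\mathcal Q_k$ be the dyadic cubes of side $2^{-k}$. For $Q\in\mathcal Q_k$, set
$$\omega_K(Q)=\sup_{t\in[\tau_{k+1},\tau_k]}\mathsf d_{Q,K}(T_t,T_{\tau_k}).$$

**Proposition 3.5.** *Under (A),*
$$\sum_{Q\in\mathcal Q_k}|Q|\,\omega_K(Q)^2\le3C_K\,\frac{a(\tau_k)}{\tau_k}.$$

The supremum is inside the sum, so each cube may use its own worst value of $t$.

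### 3.4 From the slab to the point

We state the last step in a form that also covers estimators.

**Lemma 3.6.** *Under (A), $\rho$-a.e. $x=(u,x_2)$ has the following property. Let $t_n\to0$ and let $\Gamma_n$ be $t_n$-monotone. Suppose there are measurable maps with $(P_n,F_n)\in\Gamma_n$ $\rho$-a.e. and*
$$P_n\approx\mathrm{id},\qquad F_n\approx L_u\qquad\text{at }(u,t_n).$$
*If $(x^n,y^n)\in\Gamma_n$ and $\|x^n-x\|_{t_n}\to0$, then $\|y^n-T_{\rm CB}(x)\|_{t_n}\to0$.*

## 4 Pointwise consistency of the estimators

Let $X^1,X^2,\dots$ be i.i.d. from $\rho$, and let $Y^1,Y^2,\dots$ be i.i.d. from $\mu$. The two sequences may depend on each other, for instance by sharing their first blocks. Let $\hat\rho_n$ and $\hat\mu_n$ be the empirical measures of the first $n$ points. We consider the two non-parametric estimators of Baptista et al. (2024).

The *entropic estimator* adapts that of Pooladian and Niles-Weed (2021). Let $\hat\pi$ minimize $\int c_t\,d\pi+\varepsilon\,\mathrm{KL}(\pi\|\hat\rho_n\otimes\hat\mu_n)$ over couplings of the empirical measures, and let $\hat g$ be its target potential. Then
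$$\widehat T_{\varepsilon,t}(x)=\frac{\sum_iY^i\,e^{(\hat g_i-c_t(x,Y^i))/\varepsilon}}{\sum_ie^{(\hat g_i-c_t(x,Y^i))/\varepsilon}}.$$
At a source sample point, this is the conditional mean of the target under $\hat\pi$.

The *nearest-neighbor estimator*, which we denote by $\widehat T_{0,t}$, adapts that of Manole et al. (2024). It finds the $X^i$ closest to $x$ in $\|\cdot\|_t$ and returns its partner in a $c_t$-optimal matching.

**Theorem 4.1.** *Assume (A), with $\rho$ and $\mu$ compactly supported. Let $t_n\to0$ and $\varepsilon_n\ge0$, and put*
$$\beta_n=\frac{(n^{-1/d}+\varepsilon_n)\log n}{t_n}.$$
*If $\beta_n=o(t_n^{d_1/2})$, then almost surely*
$$\widehat T_{\varepsilon_n,t_n}(x)\to T_{\rm CB}(x)\qquad\text{for $\rho$-a.e. }x.$$
*Without this condition, the same conclusion holds along any sequence of sample sizes on which $\beta_n$ is summable.*

The proof is in Appendix B. The first condition holds for $\varepsilon_n\le n^{-1/d}$ and $t_n=n^{-\kappa}$ with $0<\kappa<2/(d(d_1+2))$. Along $n=2^j$, one may take any $0<\kappa<1/d$ together with $\varepsilon_n=t_n^2$, the scaling that Baptista et al. (2024) derive for Gaussians. We do not claim that these ranges are optimal.

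## 5 Divergence for Knothe–Rosenblatt maps

When $d_1=d_2=1$, we have $\widetilde T_t=T_t$ and $T_{\rm KR}=T_{\rm CB}$. Theorem 3.1 therefore upgrades Theorem 1.1 to almost-everywhere convergence in the plane. A third coordinate changes the answer. In the next statement, $x_1,\dots,x_d$ are scalars.

**Theorem 5.1.** *Let $d\ge3$, let $0<\delta\le1/2$, and let $\rho$ be uniform on $[0,1]^d$. There are a density $\mu$ on $[0,1]^d$, with uniform first marginal and $(1-\delta)^2\le\mu\le(1+\delta)^2$, and a sequence $t_j\to0$, such that for almost every $x$,*
$$\limsup_{j\to\infty}\ e_3\cdot\widetilde T_{t_j}(x)-\liminf_{j\to\infty}\ e_3\cdot\widetilde T_{t_j}(x)\ge\frac\delta4\,x_3(1-x_3).$$

The proof, in Appendix C, uses the following mechanism. As $t$ decreases, the map resolves finer oscillations of $\mu$ in the first variable. Each new oscillation moves the second output slightly, so that this output follows a convergent random walk. The third output is determined by the conditional law at the current position of the walk. We change that conditional law on thin sets which the walk is very likely to visit.

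**Remark 5.2.** A simpler construction shows that Theorem 3.1 has no rate in its second component. For every positive function with $\zeta(t)\to0$ as $t\to0$, there are densities on the square, bounded above and below, such that
$$\limsup_{t\to0}\frac{|T_t^2(x)-T^2_{\rm CB}(x)|}{\zeta(t)}=\infty\quad\text{for a.e. }x.$$
This is also proved in Appendix C.

## 6 Related work

**Degenerate quadratic costs.** The closest result is that of Carlier et al. (2010), who obtain convergence in $L^2$ and almost-everywhere convergence along a subsequence. Bonnotte (2013) proves regularity of the path up to $t=0$ for smooth positive densities on the torus, using the Nash–Moser theorem. Baptista, Hoffmann, Nguyen and Zhang (2025) extend the weak and $L^2$ limits to soft marginal constraints. To our knowledge, almost-everywhere convergence for general densities has not been considered.

**Estimation for conditional simulation.** Hosseini, Hsu and Taghvaei (2023) and Chemseddine et al. (2024) study weighted costs as relaxations of conditional transport. Baptista et al. (2024) give $L^2$ bounds in the Gaussian case, and Al-Jarrah et al. (2025) bound the mean error of a dual estimator under regularity assumptions. These guarantees average over the observation. For a fixed cost, pointwise and graphical convergence of optimal maps are treated by Cuesta-Albertos, Matrán and Tuero-Díaz (1997) and Segers (2022). Lemma 3.6 is a local version of their monotonicity principle.

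**Techniques.** The argument for (3) is the standard one for Moreau–Yosida approximations (Ambrosio, Gigli and Savaré, 2008, Section 3.1). Bounds on maps in terms of a duality gap appear in Li and Nochetto (2021) and, in $L^1$ for nonsmooth potentials, in Cazelles, Pauwels and Portales (2026). Lemma 3.4 is a local, truncated bound of the latter type. Separating geometric scales from the variation between them is classical in harmonic analysis; see Jones, Seeger and Wright (2008). Theorem 5.1 is inspired by the failure of Fatou's theorem along tangential paths (Littlewood, 1927).

## 7 Conclusion

Rescaled optimal transport recovers the conditional Brenier map at almost every observation, with no regularity of the posterior. The corresponding limit to the Knothe–Rosenblatt map can fail almost everywhere from dimension three on, a difference that the $L^2$ theory does not detect. We leave open the case of a singular observation law with $\rho_1=\mu_1$, and the sharp range of tuning parameters in Theorem 4.1.

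## Appendix A: Proofs from Section 3

### A.1 Localization

**Lemma A.1.** *Let $\nu_n$ be nonnegative measures on $\mathbb R^{d_1}$ with summable total masses, and let $\ell_n>0$. For Lebesgue-a.e. $u$ and every $R$,*
$$\ell_n^{-d_1}\,\nu_n\{x_1:|x_1-u|\le R\ell_n\}\to0 .$$

*Proof.* By Fubini's theorem, the integral of this quantity in $u$ is $\nu_n(\mathbb R^{d_1})$ times the volume of a ball of radius $R$. Its sum over $n$ is thus finite for a.e. $u$. It suffices to consider integer $R$. ∎

Call $u$ *regular* if the following hold, with $v=\nabla\alpha(u)$.

- **(R1)** We have $0<\rho_1(u)<\infty$, and for every $R$,
$$\int_{|\xi|\le R}\int|\rho(u+\ell\xi,x_2)-\rho(u,x_2)|\,dx_2\,d\xi\to0\quad\text{as }\ell\to0.$$
- **(R2)** The expansions (1) hold.
- **(R3)** We have $0<\mu_1(v)<\infty$. The point $v$ is a Lebesgue point of $\mu_1$, and of $y_1\mapsto\mu_1(y_1)\int g\,d\mu_{2|1}(\cdot|y_1)$ for each $g$ in a fixed countable dense subset of $C_0(\mathbb R^{d_2})$.
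- **(R4)** The laws $\rho_{2|1}(\cdot|u)$ and $\mu_{2|1}(\cdot|v)$ have finite second moments, and $S_u$ is the Brenier map between them.

Then $\rho_1$-a.e. $u$ is regular. Indeed, (R1) is Lebesgue's differentiation theorem for the $L^1(\mathbb R^{d_2})$-valued function $x_1\mapsto\rho(x_1,\cdot)$. Any property that holds for $\mu_1$-a.e. $v$, and in particular for Lebesgue-a.e. $v$, holds at $\nabla\alpha(u)$ for $\rho_1$-a.e. $u$.

Call $x=(u,x_2)\in U$ *regular* if $u$ is regular, $x_2$ is a density point of $\{\rho(u,\cdot)>0\}$, and $S_u$ is approximately continuous at $x_2$. The last two conditions are jointly Borel, so $\rho$-a.e. $x$ is regular by Fubini's theorem.

At a regular $u$, the *local coordinates at scale $t$* are $(\xi,x_2)$ on the source and $(\eta,y_2)$ on the target, where
$$x_1=u+\sqrt t\,\xi,\qquad y_1=v+\sqrt t\,\eta .$$
In these coordinates, $\|\cdot\|_t$ becomes the Euclidean norm and $t$-monotone sets become monotone. The map $L_u$ becomes
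$$L(\xi,x_2)=(H\xi,S_u(x_2)),$$
which does not depend on $t$. By (R1), the measure $t^{-d_1/2}\rho$ converges in total variation on each slab $\{|\xi|\le R\}$ to
$$m=\rho(u,x_2)\,d\xi\,dx_2 .$$
Hence $F_n\approx F_n'$ means exactly that, in local coordinates, $F_n-F_n'\to0$ in $m$-measure on each slab.

**Lemma A.2.** *Let $u$ be regular and let $F_n'\approx L_u$ at $(u,t_n)$. Take a grid of cubes of side $\sqrt{t_n}$. Suppose that for all $K$ and $R$, we have $\mathsf d_{Q,K}(F_n,F_n')\to0$ uniformly over the grid cubes within distance $R\sqrt{t_n}$ of $u$. Then $F_n\approx L_u$ at $(u,t_n)$.*

*Proof.* Take $c=e_j\cdot(v,0)$ in the definition of $\mathsf d_{Q,K}$ and pass to local coordinates. A bounded number of cubes covers $\{|\xi|\le R\}$. Therefore
$$\int_{|\xi|\le R}\int\big|\arctan(e_j\cdot F_n)-\arctan(e_j\cdot F_n')\big|\,\rho^K(u+\sqrt{t_n}\,\xi,x_2)\,dx_2\,d\xi\to0 .$$
The difference of arctangents is bounded by $\pi$. By (R1), we may replace the weight by $\rho^K(u,x_2)$. Letting $K\to\infty$, we may then replace it by $\rho(u,x_2)$. Thus $\arctan(e_j\cdot F_n)\to\arctan(e_j\cdot L)$ in $m$-measure on each slab. Since $L$ is finite, $F_n\to L$ in the same sense. ∎

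### A.2 Proof of Proposition 3.2

For a coupling $\pi$ of $\rho$ and $\mu$, let
$$J_t(\pi)=\int\Big(\frac1tD(x_1,y_1)+\frac12|x_2-y_2|^2\Big)d\pi,\qquad V(t)=J_t(\pi_t).$$
The integrand differs from $G_t$ by an integrable function of $x$ plus an integrable function of $y$. Hence $\int G_t\,d\pi=J_t(\pi)-V(t)\ge0$. It follows that
$$\int G_s\,d\pi_t+\int G_t\,d\pi_s=\Big(\frac1s-\frac1t\Big)\big(a(t)-a(s)\big),$$
which gives (2).

Next, $V(t)\le J_t(\pi_s)=V(s)-(1/s-1/t)\,a(s)$. With $s=\tau_k$ and $t=\tau_{k-1}$, this reads
$$\frac34\,\frac{a(\tau_k)}{\tau_k}\le V(\tau_k)-V(\tau_{k-1}).$$
The function $D$ vanishes on the plan induced by $T_{\rm CB}$, so $0\le V\le\frac12\int|T^2_{\rm CB}-x_2|^2\,d\rho$. Summing over $k$ gives (3). ∎

### A.3 Proof of Proposition 3.3

For regular $u$, let $\gamma_k$ be the measure $\tau_k^{-d_1/2}\pi_{\tau_k}$ in local coordinates at scale $\tau_k$. Set
$$D_k(\xi,\eta)=4^kD(u+2^{-k}\xi,\,v+2^{-k}\eta).$$
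By (3), Lemma A.1 applies to both the $x_1$-marginals and the $y_1$-marginals of the measures $4^kD\,d\pi_{\tau_k}$. So for $\rho_1$-a.e. $u$ and every $R$,
$$\int_{\{|\xi|\le R\}\cup\{|\eta|\le R\}}D_k\,d\gamma_k\to0 .\tag{4}$$
Fix a regular $u$ with this property.

*Step 1: the first block.* By (1), $D_k$ converges locally uniformly to $\frac12|H^{-1/2}(\eta-H\xi)|^2$. Fix $R,r>0$. There is then $b>0$ such that, for large $k$ and all $|\xi|\le R$, the function $D_k(\xi,\cdot)$ is at least $b$ on the sphere $|\eta-H\xi|=r$ and less than $b$ at its center. By convexity, it is at least $b$ outside that sphere. The same argument applies with $\xi$ and $\eta$ exchanged. By (4),
$$\gamma_k\{|\xi|\le R,\ |\eta-H\xi|>r\}\to0,\qquad\gamma_k\{|\eta|\le R,\ |\xi-H^{-1}\eta|>r\}\to0 .\tag{5}$$

*Step 2: compactness.* The source marginal of $\gamma_k$ converges to $m$ in total variation on each slab. By (R3), the target marginal restricted to $\{|\eta|\le R\}$ converges vaguely, and in total mass, to the restriction of
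$$m'=\mu_1(v)\,d\eta\otimes\mu_{2|1}(\cdot|v).$$
It therefore converges weakly. By (5), bounding either $\xi$ or $\eta$ bounds the other, up to vanishing mass. So the restrictions of $\gamma_k$ to $\{|\xi|\le R\}$, and to $\{|\eta|\le R\}$, are tight and have bounded mass.

Every subsequence thus has a further subsequence converging vaguely to a measure $\gamma$ with marginals $m$ and $m'$. By (5), $\gamma$ is concentrated on $\{\eta=H\xi\}$. Each point of its support is a limit of points in the supports of the $\gamma_k$, so its support is cyclically monotone.

*Step 3: identification of the limit.* Disintegrate $\gamma$ with respect to $\xi$. Since $H$ is invertible, conditioning on $\xi$ is the same as conditioning on $\eta$. Hence, for a.e. $\xi$, the conditional law of $(x_2,y_2)$ couples $\rho_{2|1}(\cdot|u)$ and $\mu_{2|1}(\cdot|v)$. Its support is cyclically monotone, because $\xi$ and $\eta$ are constant on the fiber. By (R4) and the uniqueness of cyclically monotone couplings, it is induced by $S_u$. Thus $\gamma=(\mathrm{id},L)_\sharp m$, and the whole sequence converges.

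*Step 4: the second block.* Let $f\ge0$ be continuous and compactly supported on $\mathbb R^{d_1}$, and let $g:\mathbb R^{d_2}\to\mathbb R^{d_2}$ be continuous. By tightness on slabs,
$$\int f(\xi)\min\{1,|y_2-g(x_2)|\}\,d\gamma_k\to\int f(\xi)\min\{1,|S_u-g|\}\,dm .$$
By convergence of the source marginals in total variation, $\int f\min\{1,|S_u-g|\}\,d\gamma_k$ has the same limit. Lusin's theorem lets us choose $g$ to make this limit arbitrarily small. The triangle inequality gives
$$\int f(\xi)\min\{1,|y_2-S_u(x_2)|\}\,d\gamma_k\to0 .$$
Together with (5), this is the claim. ∎

### A.4 Proof of Lemma 3.4

Fix $j$ and $c$. Put $w=\|e_j\|_t^2$ and $\chi(s)=\arctan((s-c)/\ell_j)$, with $\chi(\pm\infty)=\pm\pi/2$. Since $t\le\ell^2$, we have $w\ell_j^2\ge1$.

On each line parallel to $e_j$ that meets $U$, let $\sigma$ be the right derivative of $\varphi_t/w$. Extend it by $-\infty$ to the left of the domain of $\varphi_t$ and by $+\infty$ to the right. Then $\sigma$ is nondecreasing along the line, and $\sigma=e_j\cdot T_t$ almost everywhere in $U$.

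Let $x\in U$ and $h>0$. Convexity and the inequalities $G_t(x\pm he_j,y)\ge0$ give, for every $y$ with $G_t(x,y)<\infty$,
$$\sigma(x-he_j)-\frac{G_t(x,y)}{wh}\le e_j\cdot y\le\sigma(x+he_j)+\frac{G_t(x,y)}{wh}.$$
Take $y=F(x)$ and $h=r\ell_j$ with $r>0$. Since $\chi$ is increasing and $\ell_j^{-1}$-Lipschitz,
$$|\chi(e_j\cdot F(x))-\chi(\sigma(x))|\le\big[\chi(\sigma(x+he_j))-\chi(\sigma(x-he_j))\big]+\frac{G_t(x,F(x))}{r}.$$

The bracket is nonnegative. Its integral along a whole line is at most $2\pi h$, because $\chi\circ\sigma$ is nondecreasing with total increase at most $\pi$. The cross-section of $Q\times[-K,K]^{d_2}$ perpendicular to $e_j$ has measure at most $|Q|(2K)^{d_2}/\ell_j$. We use $\rho^K\le K$ on the bracket and $\rho^K\le\rho$ on the last term. This gives
$$\mathsf d_{Q,K}(F,T_t)\le2\pi K(2K)^{d_2}\,r+\frac1{r|Q|}\int_{Q\times\mathbb R^{d_2}}G_t(x,F(x))\,d\rho .$$
Optimizing over $r$ proves the lemma. ∎

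### A.5 Proof of Proposition 3.5

Take finitely many cubes in $\mathcal Q_k$, and choose any $t_Q\in[\tau_{k+1},\tau_k]$ for each. Let $\tau_k=s_0>s_1>\dots>s_p=\tau_{k+1}$ be a partition containing all the $t_Q$. Set
$$\Delta_i=\frac1{s_i}-\frac1{s_{i-1}},\qquad g_i(Q)=\int_{Q\times\mathbb R^{d_2}}G_{s_i}(x,T_{s_{i-1}}(x))\,d\rho .$$
Then $\sum_i\Delta_i=3/\tau_k$. By the triangle inequality, Lemma 3.4 and the Cauchy–Schwarz inequality,
$$|Q|\,\mathsf d_{Q,K}(T_{t_Q},T_{\tau_k})^2\le C_K\Big(\sum_i\sqrt{g_i(Q)}\Big)^2\le\frac{3C_K}{\tau_k}\sum_i\frac{g_i(Q)}{\Delta_i}.$$
By (2), $\sum_Qg_i(Q)/\Delta_i\le a(s_{i-1})-a(s_i)$. The sum over $i$ telescopes and is at most $a(\tau_k)$. Taking the supremum over the $t_Q$ and over the finite family of cubes completes the proof. ∎

### A.6 Proof of Lemma 3.6

Let $x$ be regular, and use local coordinates at scale $t_n$. Then $x$ becomes $z=(0,x_2)$, and $(x^n,y^n)$ becomes $(z_n,w_n)$ with $z_n\to z$. We must show that $w_n\to L(z)$.

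Suppose not. Along a subsequence, $|w_n-L(z)|\ge r>0$, and the unit vectors $(w_n-L(z))/|w_n-L(z)|$ converge to some $e$.

The set where $(P_n,F_n)\notin\Gamma_n$ is $\rho$-null, so by (R1) its $m$-measure in each slab tends to zero. After passing to a further subsequence, the following therefore holds for $m$-a.e. $z'$: the pair $(P_n(z'),F_n(z'))$ eventually lies in $\Gamma_n$, and it converges to $(z',L(z'))$. Monotonicity gives
$$(P_n(z')-z_n)\cdot(w_n-L(z))\le(P_n(z')-z_n)\cdot(F_n(z')-L(z)).$$
Dividing by $|w_n-L(z)|$ and passing to the limit,
$$(z'-z)\cdot e\le\frac1r\,|z'-z|\,|L(z')-L(z)|\qquad\text{for $m$-a.e. }z'.\tag{6}$$

The point $z$ is a density point of the set where $m$ has positive density, and $L$ is approximately continuous at $z$. Hence the cone $\{z':(z'-z)\cdot e>|z'-z|/2\}$ contains a set of positive $m$-measure on which $|L(z')-L(z)|<r/2$. This contradicts (6). ∎

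### A.7 Proof of Theorem 3.1

By Proposition 3.5 and (3), for each $K$ the measures with densities $\sum_{Q\in\mathcal Q_k}\omega_K(Q)^2\mathbf 1_Q$ have summable masses. Lemma A.1 shows that for a.e. $u$ and all $K,R$,
$$\max\{\omega_K(Q):\ Q\in\mathcal Q_k,\ \operatorname{dist}(u,Q)\le R2^{-k}\}\to0 .\tag{7}$$
Fix a regular $u$ that satisfies (7) and the conclusion of Proposition 3.3. These conditions involve the maps $T_t$ only through integrals against $\rho$, so they do not depend on the versions chosen.

Let $t_n\to0$ be arbitrary, and choose $k_n$ with $t_n\in[\tau_{k_n+1},\tau_{k_n}]$. Lemma A.2 gives $T_{t_n}\approx L_u$ at $(u,\tau_{k_n})$. Equivalently,
$$T_{t_n}\approx L_u\quad\text{at }(u,t_n).\tag{8}$$
At any regular $x=(u,x_2)$, apply Lemma 3.6 with $\Gamma_n=\{G_{t_n}=0\}$, $P_n=\mathrm{id}$, $F_n=T_{t_n}$ and $(x^n,y^n)=(x,T_{t_n}(x))$. This gives $\|T_{t_n}(x)-T_{\rm CB}(x)\|_{t_n}\to0$. Since the sequence was arbitrary, both pointwise assertions follow. Weak convergence of the conditional laws follows from Fubini's theorem and bounded convergence. ∎

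## Appendix B: Proof of Theorem 4.1

Let $\Omega$ be a closed ball containing both supports, and set $W_n=W_1(\hat\rho_n,\rho)+W_1(\hat\mu_n,\mu)$. Since $d\ge2$, Theorem 1 of Fournier and Guillin (2015) gives $\mathbb EW_n=O(n^{-1/d}\log n)$. Apply the bounded differences inequality to each of the two terms, followed by the Borel–Cantelli lemma. This gives $W_n=O(n^{-1/d}\log n)$ almost surely. Fix such a realization. Write $t=t_n\le1$, $\varepsilon=\varepsilon_n$ and $\widehat T=\widehat T_{\varepsilon,t}$.

*Step 1: the estimator has a small gap.* Choose potentials such that
$$\varphi_t(x)=\max_{y\in\Omega}\{\langle x,y\rangle_t-\psi_t(y)\},\qquad\psi_t(y)=\max_{x\in\Omega}\{\langle x,y\rangle_t-\varphi_t(x)\}\quad(y\in\Omega),$$
with $\psi_t=+\infty$ outside $\Omega$. Then $G_t$ is convex in $y$ and $(C/t)$-Lipschitz on $\Omega\times\Omega$.

Gluing $\pi_t$ to optimal couplings for the two distances in $W_n$ gives a coupling of $\hat\rho_n$ and $\hat\mu_n$ under which $G_t$ has mean at most $CW_n/t$. The difference $c_t/t-G_t$ is a function of $x$ plus a function of $y$. So the same bound holds for a $c_t$-optimal matching.

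This matching has relative entropy at most $\log n$ with respect to $\hat\rho_n\otimes\hat\mu_n$. Let $\hat\pi$ be the entropic plan if $\varepsilon>0$, and the matching if $\varepsilon=0$. By Jensen's inequality and optimality,
$$\int G_t(x,\widehat T(x))\,d\hat\rho_n\le\int G_t\,d\hat\pi\le\frac{CW_n+\varepsilon\log n}{t}=O(\beta_n).$$

*Step 2: comparison on the slab.* For an atomless source on a compact set and a continuous cost, the Monge and Kantorovich values agree (Santambrogio, 2015, Theorem 1.33). So there is a map $P_n$ into the source sample with $(P_n)_\sharp\rho=\hat\rho_n$ and $\int|P_n-\mathrm{id}|\,d\rho\le2W_n$. Set
$$F_n=\widehat T\circ P_n,\qquad h_n(x)=G_t(x,F_n(x))+\|P_n(x)-x\|_t .$$
Step 1 and the Lipschitz bound give $\int h_n\,d\rho=O(\beta_n)$. Hence, for a.e. $u$ and every $R$,
$$t_n^{-d_1/2}\int_{|x_1-u|\le R\sqrt{t_n}}h_n\,d\rho\to0 .$$
This is immediate if $\beta_n=o(t_n^{d_1/2})$, and it follows from Lemma A.1 in the summable case.

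Markov's inequality now gives $P_n\approx\mathrm{id}$ at $(u,t_n)$. Lemma 3.4 with $\ell=\sqrt{t_n}$, together with (8) and Lemma A.2, gives $F_n\approx L_u$ at $(u,t_n)$ for $\rho_1$-a.e. $u$.

*Step 3: evaluation at the point.* Let $x=(u,x_2)$ be regular, with $u$ as in Step 2.

If $\varepsilon>0$, then $\widehat T$ is the gradient, for $\langle\cdot,\cdot\rangle_t$, of a convex log-sum-exp function. Its graph $\Gamma_n$ is therefore $t$-monotone, and we take $x^n=x$.

If $\varepsilon=0$, let $\Gamma_n$ be the set of matched pairs, which is $t$-monotone by optimality. Let $x^n$ be the sample point selected by the estimator. In local coordinates, every ball around $x$ has positive $m$-measure, and $P_n\to\mathrm{id}$ in measure. Since $P_n$ takes values in the sample, $\|x^n-x\|_{t_n}\to0$.

In both cases, $\Gamma_n$ contains the values of $(P_n,F_n)$ and the pair $(x^n,\widehat T(x))$. Lemma 3.6 gives $\widehat T(x)\to T_{\rm CB}(x)$. ∎

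## Appendix C: Proofs from Section 5

Throughout this appendix, $\rho$ is uniform on $[0,1]^d$, coordinates are scalar, and the target of a map is shown in square brackets.

### C.1 A diagonal argument

For fixed $t$, the map $\nu\mapsto\widetilde T_t[\nu]$ is continuous from probability measures on the cube, with the metric $W_1$, to $L^1(\rho)$. This is the stability of optimal maps (Villani, 2009, Corollary 5.23).

**Lemma C.1.** *Suppose densities $\mu^0,\mu^1,\dots$ on the cube are constructed successively, and each $\mu^{j+1}$ can be chosen arbitrarily close to $\mu^j$ in $W_1$. The choices can be made so that $\mu^j$ converges weakly to some $\mu$ and, for some $t_j\to0$,*
$$\widetilde T_{t_j}[\mu](x)-T_{\rm KR}[\mu^j](x)=o(4^{-j})\quad\text{for a.e. }x.$$
*Each $t_j$ may be required to be as small as we wish.*

*Proof.* Given $\mu^j$, use Theorem 1.1 to choose a small $t_j\le2^{-j}$ such that
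$$\big\|\widetilde T_{t_j}[\nu]-T_{\rm KR}[\mu^j]\big\|_{L^1(\rho)}<8^{-j}\tag{9}$$
holds for $\nu=\mu^j$. By continuity, there is $b_j>0$ such that (9) holds whenever $W_1(\nu,\mu^j)\le2b_j$. We may assume $b_j\le b_{j-1}/2$. Choose $\mu^{j+1}$ within distance $b_j$ of $\mu^j$.

The sequence is Cauchy, and its limit satisfies $W_1(\mu,\mu^j)\le2b_j$. Thus (9) holds with $\nu=\mu$ for every $j$. Multiplying by $4^j$ and summing over $j$ proves the claim. ∎

### C.2 Proof of Theorem 5.1

*A family of targets.* For $|\theta|\le1/2$, let $p_\theta(s)=1+\theta(2s-1)$ on $[0,1]$, and let $q_\theta$ be its quantile function. Then $q=q_\theta(s)$ solves $q-\theta q(1-q)=s$, so $\partial_\theta q=q(1-q)/p_\theta(q)$. Since $1/2\le p_\theta\le3/2$, we have $q\ge2s/3$ and $1-q\ge2(1-s)/3$. Hence
$$\tfrac14s(1-s)\le\partial_\theta q_\theta(s)\le\tfrac12 .\tag{10}$$

For a Borel function $\theta:[0,1]\to[-\delta,\delta]$ and a Borel set $E\subset[0,1]$, define the density
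$$\mu_{\theta,E}(y)=p_{\theta(y_1)}(y_2)\,p_{\delta\mathbf 1_E(y_2)}(y_3).$$
The second and third coordinates of its Knothe–Rosenblatt map are
$$z=q_{\theta(x_1)}(x_2)\qquad\text{and}\qquad\begin{cases}q_\delta(x_3)&\text{if }z\in E,\\x_3&\text{if }z\notin E.\end{cases}\tag{11}$$

Let $\mathsf r_n(s)=(-1)^{\lfloor2^ns\rfloor}$ be the Rademacher functions. We use two moves, each of which can be made arbitrarily small in $W_1$.

- **(a)** Change $E$ on a set of small measure. The density changes by at most that measure in $L^1$.
- **(b)** For a fixed $h$, replace $\theta$ by $\theta+h\mathsf r_n$ with $n$ large. The density is affine in $\theta$, and $\mathsf r_n\to0$ weakly.

*The construction.* Start from $\theta=0$ and $E=\emptyset$. We proceed in stages $k=1,2,\dots$, making every move as small as Lemma C.1 requires.

At stage $k$, choose an integer $N\ge2$ so large that changing $E$ on any set of measure at most $2/N$ is permitted. Next choose $M\ge N$ so that a simple random walk reaches distance $2^{k+2}N$ within $M$ steps with probability at least $1-2^{-k}$. Set
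$$h=\frac{\delta\,2^{-k}}{M},\qquad B=[0,1]\cap\bigcup_{i\ge0}[iNh,\ iNh+h].$$
Then $|B|\le1/N+h\le2/N$.

First make move (a), replacing $E$ by $E\cup B$ if $k$ is even and by $E\setminus B$ if $k$ is odd. Then make $M$ moves (b), with this $h$ and increasing indices $n_1<\dots<n_M$. The function $\theta$ changes by at most $\delta2^{-k}$ during the stage, so $|\theta|\le\delta$ throughout the construction.

Let $\mu^j$ enumerate the densities obtained after each move. Their weak limit $\mu$ inherits the uniform first marginal and the bounds $(1\pm\delta)^2$.

*The walk visits $B$.* Let $z_0,\dots,z_M$ be the values of $z$ in (11) after the successive moves of stage $k$. By (10), $|z_{i+1}-z_i|\le h/2$.

Under $\rho$, the partial sums of $\mathsf r_{n_1}(x_1),\dots,\mathsf r_{n_M}(x_1)$ form a simple random walk. Outside a set of measure at most $5\cdot2^{-k}$, this walk reaches distance $2^{k+2}N$ and $x_2(1-x_2)\ge2^{-k}$. For such $x$, (10) gives
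$$\max_i|z_i-z_0|\ge\tfrac14\,2^{-k}\cdot2^{k+2}Nh=Nh .$$
The components of $[0,1]\setminus B$ have length less than $Nh$, and they are separated by intervals of length $h$. The sequence $(z_i)$ can neither stay in one component nor jump between two. So some $z_i$ lies in $B$.

*Conclusion.* By the Borel–Cantelli lemma, for a.e. $x$ such a visit occurs in every sufficiently late stage. By (11), the third coordinate of $T_{\rm KR}[\mu^j](x)$ at the visit equals $q_\delta(x_3)$ in even stages and $x_3$ in odd stages. It therefore takes both values infinitely often. By Lemma C.1, both are limit points of $e_3\cdot\widetilde T_{t_j}[\mu](x)$. By (10), they differ by at least $\delta x_3(1-x_3)/4$. ∎

### C.3 Proof of Remark 5.2

Take $d=2$ and $\mu^j(y)=p_{\theta^j(y_1)}(y_2)$, where $\theta^j=\sum_{i=1}^j4^{-i}\mathsf r_{n_i}$. Apply Lemma C.1, requiring $\zeta(t_j)\le8^{-j}$. The functions $\theta^j$ converge uniformly to some $\theta$ with $|\theta|\le1/3$, and $\mu(y)=p_{\theta(y_1)}(y_2)$. Moreover,
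$$|\theta-\theta^j|\ge4^{-j-1}-\sum_{i\ge j+2}4^{-i}=\frac{4^{-j}}6 .$$
By (10), the second coordinates of $T_{\rm KR}[\mu^j](x)$ and $T_{\rm KR}[\mu](x)$ differ by at least $4^{-j}x_2(1-x_2)/24$. The error in Lemma C.1 is $o(4^{-j})$. Hence $|T^2_{t_j}(x)-T^2_{\rm CB}(x)|/\zeta(t_j)\to\infty$ for a.e. $x$. ∎
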